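# The partial inverse minimum cut problem with $L_1$-norm has a quasi-polynomial approximation scheme in planar digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial inverse minimum cut problem asks for the smallest change of the capacities of a digraph after which some minimum cut contains a prescribed set of arcs. Gassner showed that it is strongly NP-hard under the unweighted $L_1$-norm. We prove that for this norm, without upper bounds on the changes, the problem can be approximated within $1+\varepsilon$ in quasi-polynomial time for every fixed $\varepsilon>0$, provided that the digraph, including its source and sink, is planar. The capacities and the number of prescribed arcs are arbitrary. We also show that the planar problem is strongly NP-hard, so it has no fully polynomial approximation scheme unless P = NP.

## 1 Introduction

In a combinatorial optimization problem we are given a ground set with costs and a family of feasible subsets, and we look for a feasible subset of least cost. The associated inverse problem starts from a feasible solution and asks for the smallest change of the costs that makes it optimal.

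Often only a part of the desired solution is known. The partial inverse problem then asks for the smallest change after which some optimal solution extends this part. Heuberger [8] surveys both kinds of problems.

Under the $L_1$-norm, inverse problems inherit polynomial solvability from the underlying problem (Ahuja and Orlin [2]). Partial inverse problems do not: Gassner [5] proved that the partial inverse minimum cut problem is strongly NP-hard even for the unweighted $L_1$-norm. This leaves open how closely the optimum can be approached, and whether the structure of the network helps.

This paper studies these questions for planar networks. Our main result (Theorem 4.4) is a deterministic algorithm for the unweighted $L_1$-norm. For a planar digraph with $m$ vertices and arcs, it finds a solution within a factor $1+\varepsilon$ of the optimum in time

$$2^{O(\varepsilon^{-1}\log^3(m/\varepsilon))}$$

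times a polynomial in the input length. We also show that Gassner's theorem remains true for planar digraphs (Theorem 5.1). To our knowledge, this is the first approximation scheme for the problem on a class of networks where it is strongly NP-hard. The source and the sink may lie anywhere, but they must be vertices of the planar digraph. We do not obtain a polynomial-time scheme, and its existence remains open.

The difficulty is that the optimal value can be arbitrarily small compared with the capacity of every cut. We therefore cannot discard a fixed fraction of the arcs or of the flow. Instead we cut the network along paths of the flow that certifies an optimal solution. This flow is unknown, but we show that it has an approximate description by a few faces, which we call anchors. Their number depends only on the accuracy relative to the optimal value. Hence suitable separators can be found by enumeration, and the problem can be solved recursively.

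## 2 Minimum cuts and their (partial) inverse

Let $G=(V,E)$ be a digraph with source $s$, sink $t$ and rational capacities $c\ge0$, and put $m=|V|+|E|$. We identify a cut with its source side, that is, with a set $X\subseteq V$ such that $s\in X$ and $t\notin X$. The arcs leaving $X$ form the set $\delta^+(X)$ and the arcs entering $X$ form $\delta^-(X)$. For $F\subseteq E$ we write $c(F)=\sum_{e\in F}c(e)$. A minimum cut minimizes $c(\delta^+(X))$, and $\lambda$ denotes its capacity.

The inverse minimum cut problem for a given cut $X$ is to determine

$$\operatorname{cost}_c(X)=\min\{\|c-\tilde c\|_1 : \tilde c\ge0,\ X\text{ is a minimum cut for }\tilde c\}.$$

Zhang and Cai [15] and Ahuja and Orlin [2] solved it in polynomial time.

In the partial inverse problem, denoted by $\mathrm{PIMC}_1$ as in [5], we are given disjoint sets $Y\ni s$ and $\bar Y\ni t$. A cut $X$ is *admissible* if $Y\subseteq X\subseteq V\setminus\bar Y$. The task is to find an admissible cut of least cost, together with the corresponding capacities $\tilde c$. The optimal value is denoted by $\mathrm{OPT}$.

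One may equivalently prescribe a set $J$ of arcs that must leave $X$. In one direction, put the tails of $J$ into $Y$ and the heads into $\bar Y$. In the other, attach a pendant prescribed arc of capacity zero to each vertex of $Y\cup\bar Y$. Both translations preserve planarity.

Earlier work on the partial inverse problem concerns its hardness. Lai and Orlin [10] proved NP-hardness for the $L_\infty$-norm, and Orlin [11] for the weighted $L_1$-norm. Yang [14] considered bounds on the changes. Gassner [5] pointed out an error in Yang's proof and settled the unweighted $L_1$-norm by a reduction from minimum bisection. Her digraph contains the bisection instance and is in general not planar. More recently, Bérczi, Mendoza-Cadena and Soto [4] classified related problems for matroids, and Grüne et al. [6] treated partial inverse versions of NP-hard problems.

The closest results for planar networks concern interdiction. Phillips [13] gave an approximation scheme for the planar network inhibition problem. Pan and Schild [12] proved that budget-constrained flow improvement is strongly NP-complete in planar digraphs, and our hardness proof starts from their theorem.

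Our algorithm uses three known ideas. The first is the description of planar flows by potentials on the faces (Hassin [7]; Khuller, Naor and Klein [9]). The second is Baker's shifting argument [3]. The third is to enumerate separators of small description and to lose a small fraction on each of logarithmically many levels, as done by Adamaszek and Wiese [1] for geometric packing. The new part is the construction of such separators for $\mathrm{PIMC}_1$ in Lemmas 4.1 and 4.3.

## 3 The problem with unweighted $L_1$-norm

The lemmas of this section do not need planarity. A *flow* is a vector $f$ with $0\le f\le c$ that is conserved at all vertices other than $s$ and $t$ and has value $|f|\ge0$. Every flow $f$ and every cut $X$ satisfy

$$c(\delta^+(X))-|f|=(c-f)(\delta^+(X))+f(\delta^-(X)).\tag{1}$$

We call $f$ *compatible* with $X$ if it vanishes on $\delta^-(X)$. Let $\nu_c(X)$ be the largest value of a compatible flow. The following formula is known [2, 15]; we include its short proof.

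**Lemma 3.1.** *For every cut $X$ we have $\operatorname{cost}_c(X)=c(\delta^+(X))-\nu_c(X)$. Optimal new capacities are obtained by one maximum flow computation.*

*Proof.* Let $f$ be a compatible flow of value $\nu_c(X)$. Lower $c$ to $f$ on $\delta^+(X)$. Then $X$ becomes a minimum cut, and by (1) the total change is $c(\delta^+(X))-|f|$.

Conversely, let $X$ be a minimum cut for $\tilde c$. A maximum flow for $\tilde c$ has value $\tilde c(\delta^+(X))$ and vanishes on $\delta^-(X)$. Decompose it into paths and cycles. It can be made feasible for $c$ at a loss in value of at most $\sum_e(\tilde c(e)-c(e))^+$. Hence

$$\nu_c(X)\ge\tilde c(\delta^+(X))-\sum_e(\tilde c(e)-c(e))^+\ge c(\delta^+(X))-\|c-\tilde c\|_1.\qquad\square$$

In particular, $\operatorname{cost}_c(X)$ depends only on which ends of the arcs of positive capacity lie in $X$. Since compatible flows can be added, we also have

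$$\operatorname{cost}_{c_1+c_2}(X)\le\operatorname{cost}_{c_1}(X)+\operatorname{cost}_{c_2}(X).\tag{2}$$

For a flow $f$ define

$$\Psi_f(X)=(c-f)(\delta^+(X))+2f(\delta^-(X)).$$

Let $\Delta$ be the least capacity of an admissible cut minus $\lambda$.

**Lemma 3.2.** *Every flow $f$ and every cut $X$ satisfy $\operatorname{cost}_c(X)\le\Psi_f(X)$. An admissible cut minimizing $\Psi_f$ can be found in polynomial time. Moreover, $\Delta\le\mathrm{OPT}\le2\Delta$.*

*Proof.* Removing from $f$ the paths and cycles that meet $\delta^-(X)$ shows that $\nu_c(X)\ge|f|-f(\delta^-(X))$. Together with (1), this proves the first claim.

Replace each arc $e=(i,j)$ by an arc $(i,j)$ of capacity $c(e)-f(e)$ and an arc $(j,i)$ of capacity $2f(e)$. Then $\Psi_f$ is the cut function of the new digraph, which proves the second claim.

Finally, $\nu_c(X)\le\lambda$ gives $\mathrm{OPT}\ge\Delta$. For a maximum flow $f$, equation (1) gives $\Psi_f(X)\le2(c(\delta^+(X))-\lambda)$, and so $\mathrm{OPT}\le2\Delta$. $\square$

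The next lemma reduces the problem to unit capacities. Rounding alone does not suffice, because $\lambda/\mathrm{OPT}$ may be exponentially large.

**Lemma 3.3.** *Let $0<\varepsilon\le1/10$. In time polynomial in the input length and $1/\varepsilon$, one can either solve the instance or construct a new one with the same $V,Y,\bar Y$ such that:*

- *its digraph is weakly connected, has $O(m^3/\varepsilon)$ arcs, and is planar if $G$ is planar;*
- *all its capacities are $0$ or $1$;*
- *each of its $(1+\varepsilon)$-approximate cuts is $(1+4\varepsilon)$-approximate for the original instance.*

*Proof.* If $\Delta=0$, an admissible cut of least capacity is optimal. Otherwise put $B=3\Delta$. Let $f$ be a maximum flow that is a sum of at most $m$ weighted paths. Reduce every path weight above $B$ to $B$, call the result $f'$, and put $c'=f'+\min(c-f,B)$. We claim that

$$\min(\operatorname{cost}_{c'}(X),B)=\min(\operatorname{cost}_c(X),B)\quad\text{for every cut }X.\tag{3}$$

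By the max-flow min-cut theorem, $\nu_c(X)=\min_Z c(\delta^+(Z)\setminus\delta^-(X))$, where $Z$ ranges over all cuts. Hence

$$\operatorname{cost}_c(X)=\alpha+\max_Z(\beta_Z-\gamma_Z),$$

where

$$\begin{aligned}
\alpha&=(c-f)(\delta^+(X))+f(\delta^-(X)),\\
\beta_Z&=f(\delta^+(Z)\cap\delta^-(X)),\\
\gamma_Z&=(c-f)(\delta^+(Z)\setminus\delta^-(X))+f(\delta^-(Z)).
\end{aligned}$$

The same formula holds for $c'$ and $f'$. When we pass from $(c,f)$ to $(c',f')$, each number $f(e)$ or $c(e)-f(e)$ either stays the same or is at least $B$ both before and after. The same is therefore true of $\alpha$, $\beta_Z$ and $\gamma_Z$.

A minimum cut $Z$ for $c$ has $\gamma_Z=0$, so the maximum is nonnegative in both cases. If $\alpha\ge B$, both costs are thus at least $B$. If $\alpha<B$, then $\alpha$ and all $\beta_Z\le\alpha$ stay the same. Any $Z$ for which $\gamma_Z$ changes then has $\beta_Z-\gamma_Z<0$ in both cases, so the maximum stays the same as well. This proves (3).

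Now put $u=\varepsilon\Delta/m$ and $c''=\lfloor c'/u\rfloor$. Since $c'\le(m+1)B$, we have $c''\le3m(m+1)/\varepsilon$. The cost of $X$ is the distance from the capacity vector to a fixed cone. Therefore

$$|\operatorname{cost}_{c'}(X)-u\operatorname{cost}_{c''}(X)|\le\|c'-uc''\|_1\le\varepsilon\Delta.$$

By (3) and Lemma 3.2, the optimal value for $c'$ is $\mathrm{OPT}$. So a $(1+\varepsilon)$-approximate cut $X$ for $c''$ satisfies

$$\operatorname{cost}_{c'}(X)\le(1+\varepsilon)(\mathrm{OPT}+\varepsilon\Delta)+\varepsilon\Delta\le(1+4\varepsilon)\mathrm{OPT}<B.$$

By (3), it has the same cost for $c$.

Finally, replace each arc $e$ by $c''(e)$ parallel arcs of capacity $1$, and join the components by arcs of capacity $0$. By Lemma 3.1, this changes no cost. $\square$

## 4 An approximation scheme in planar digraphs

Throughout this section, $G$ is a fixed weakly connected digraph with $N$ arcs, embedded in the sphere. All capacity vectors lie in $\{0,1\}^E$ and all flows are integral.

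Let $\ell(e)$ and $r(e)$ be the faces to the left and to the right of an arc $e$. A *potential* is an integer function $p$ on the faces. It defines a vector $\partial p$ by

$$\partial p(e)=p(r(e))-p(\ell(e)).$$

We use the standard fact that the integral circulations of $G$ (of arbitrary sign) are exactly the vectors $\partial p$.

The dual digraph has the faces as its nodes. For each arc $e$ it has a *dart* $e^+$ from $\ell(e)$ to $r(e)$ and a dart $e^-$ from $r(e)$ to $\ell(e)$. A flow $g$ gives the darts the lengths

$$\sigma_g(e^+)=c(e)-g(e),\qquad\sigma_g(e^-)=g(e),$$

which are $0$ or $1$. Let $d_g$ be the resulting distance.

The vector $f=g+\partial p$ is a flow if and only if $p(y)-p(x)\le\sigma_g(b)$ for every dart $b$ from $x$ to $y$. In that case $\sigma_f(b)=\sigma_g(b)+p(x)-p(y)$, and therefore

$$d_f(x,y)=d_g(x,y)+p(x)-p(y)\quad\text{for all faces }x,y.\tag{4}$$

For each integer $v$ between $0$ and the maximum flow value of $c$, fix a flow $g_v$ of value $v$, with $g_0=0$. Given a set $A$ of faces, called *anchors*, and integers $h_a\in[-N,0]$ for $a\in A$, put

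$$q(x)=\min\Big\{0,\ \min_{a\in A}\big(h_a+d_{g_v}(a,x)\big)\Big\}.\tag{5}$$

Each function in this minimum satisfies the dart inequalities, and hence so does $q$. Thus $g_v+\partial q$ is a flow of value $v$. We call it *$k$-anchored* if $|A|\le k$. For $k\ge1$, all $k$-anchored flows can be listed in time $(N+1)^{O(k)}$.

The next lemma is the key step. Its bound on the number of anchors depends neither on the size of the network nor on the flow value.

**Lemma 4.1.** *Let $X$ be a cut, let $v$ be an integer with $0\le v\le\nu_c(X)$, and put $W=c(\delta^+(X))-v$. For every integer $\eta\ge1$ there are a flow $f$ compatible with $X$ and a $\lfloor W/\eta\rfloor$-anchored flow $\hat f$, both of value $v$, such that*

$$\hat f-f=\partial z\quad\text{for a potential }z\text{ with }0\le z\le\eta-1.$$

*Proof.* **The flow $f$.** Write $g=g_v$. Let $\sigma'$ agree with $\sigma_g$, except that $\sigma'(e^+)=-g(e)$ for $e\in\delta^-(X)$. Then $g+\partial p$ is a flow compatible with $X$ if and only if $p$ satisfies the dart inequalities for $\sigma'$. A compatible flow of value $v$ exists, and it differs from $g$ by a circulation. Hence $\sigma'$ has no negative cycle.

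Let $p(x)$ be the least $\sigma'$-length of a walk ending in $x$, where the starting face is arbitrary and the empty walk is allowed. Then $f=g+\partial p$ is a compatible flow of value $v$. By (1),

$$0\ge p(x)\ge-g(\delta^-(X))\ge-W\ge-N.$$

Call the faces with $p(x)=0$ *roots*. A shortest walk to a face starts in a root, and each of its darts satisfies its inequality with equality. Such a dart either has $\sigma_f$-length $0$ or is a dart $e^+$ with $e\in\delta^-(X)$.

**A short forest.** Consider the set of darts

$$D=\{e^+:e\in\delta^+(X)\}\cup\{e^-:e\in\delta^-(X)\}.$$

By (1), its total $\sigma_f$-length is $W$. The boundary walk of a face leaves $X$ as often as it enters $X$. So every face has equally many entering and leaving darts in $D$, and every dart of $D$ lies on a directed cycle in $D$. In particular, for $e\in\delta^-(X)$, the rest of the cycle through $e^-$ leads from the tail of $e^+$ to its head.

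It follows that every face can be reached from a root by darts that have $\sigma_f$-length $0$ or belong to $D$. Choose among these darts a spanning forest of out-trees whose roots are the roots defined above. Its total $\sigma_f$-length is at most $W$.

**The anchors.** Define the depth of a face as the $\sigma_f$-length of the tree path leading to it. The forest has at most $W$ darts of length $1$. Hence there is a residue modulo $\eta$ such that at most $W/\eta$ of these darts end in a face whose depth has this residue. Let $A$ be the set of these faces. Following the tree path backwards, we find for every face $x$ a face $a$ that is a root or lies in $A$ and satisfies $d_f(a,x)\le\eta-1$.

Put $h_a=p(a)$ for $a\in A$ and define $q$ by (5). By (4),

$$p(a)+d_g(a,x)=p(x)+d_f(a,x)\quad\text{for all faces }a,x.$$

Together with $p\le0$, this gives $q\ge p$.

For the upper bound, let $a$ be the face found above for $x$. Then $q(x)\le p(a)+d_g(a,x)$. For $a\in A$ this holds by definition, and for a root it holds because $q(x)\le0=p(a)$. Hence $q(x)\le p(x)+\eta-1$. The flow $\hat f=g+\partial q$ and the potential $z=q-p$ have the required properties. $\square$

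We now turn flows into separators. Fix a path from $s$ to $t$ in the underlying undirected graph, and let $\chi\in\{0,\pm1\}^E$ be its signed incidence vector. For a flow $\hat f$ of value $v\ge2$, choose a potential $P$ with $\hat f-v\chi=\partial P$. The *level* of a face $x$ is $P(x)$ modulo $v$.

The two faces of an arc without flow have the same level. Across an arc with flow, the level rises by one from left to right. Let $K_\theta$ be the set of arcs with flow whose left face has level $\theta$. These $v$ sets partition the support of $\hat f$.

**Lemma 4.2.** *The incidence vector of each $K_\theta$ is a flow of value $1$.*

*Proof.* Put $H(j)=\lceil(j-\theta)/v\rceil$. Then $H(j+v)=H(j)+1$. Moreover, $H(j+1)-H(j)$ is $1$ if $j\equiv\theta\pmod v$ and $0$ otherwise. Since $P(r(e))=P(\ell(e))+\hat f(e)-v\chi(e)$, the incidence vector of $K_\theta$ equals $\chi+\partial(H\circ P)$. $\square$

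Choose levels $0\le\theta_1<\theta_2<v$. Give colour 1 to the faces with levels $\theta_1+1,\dots,\theta_2$ and colour 2 to all other faces. The arcs whose two faces have different colours are exactly those of $K=K_{\theta_1}\cup K_{\theta_2}$. By Lemma 4.2, one weak component $C$ of $K$ contains both $s$ and $t$. We call the faces of the plane graph $C$ *regions*.

In any region, all faces of $G$ that are incident with a vertex of $C$ have the same colour. Indeed, since $C$ is connected, the region has a single boundary walk. Following this walk on the inside, we meet all these faces. Two consecutive ones are separated by an arc that has an end in $C$ but does not belong to $C$. Such an arc is not in $K$, so the colour does not change. We give this common colour to the region.

Let $c_2$ agree with $c$ on the arcs inside regions of colour 2 and be zero elsewhere, and put $c_1=c-c_2$. We call $(C,c_1,c_2)$ a *split* of $\hat f$. A flow has at most $N^2$ splits, and they can be computed in polynomial time.

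**Lemma 4.3.** *In the situation of Lemma 4.1, suppose that $v\ge4\eta$. Then $\hat f$ has a split $(C,c_1,c_2)$ with the following properties.*

1. *At most $4W/\eta+2$ arcs of $C$ have exactly one end in $X$.*
2. *There are integers $v_1,v_2$ with $v_1+v_2=v-2\eta$ and $0\le v_i\le\min(v/2,\nu_{c_i}(X))$ for $i=1,2$.*

*Proof.* By (1), we have $\sum_\theta|K_\theta\cap\delta^-(X)|=\hat f(\delta^-(X))\le W$. So we can choose

$$0\le\theta_1<\eta,\qquad\lfloor v/2\rfloor\le\theta_2<\lfloor v/2\rfloor+\eta$$

such that each $K_{\theta_i}$ contains at most $W/\eta$ arcs of $\delta^-(X)$. By Lemma 4.2, it contains exactly one more arc of $\delta^+(X)$ than of $\delta^-(X)$. This proves the first property.

Put $v_1=\theta_2-\theta_1-\eta$ and $v_2=v-(\theta_2-\theta_1)-\eta$. Their sum is $v-2\eta$. Since $v\ge4\eta$, both lie between $0$ and $v/2$. It remains to show that $v_i\le\nu_{c_i}(X)$.

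We have $f-v\chi=\partial(P-z)$. Apply Lemma 4.2 to $f$ and the potential $P-z$, and call the resulting arc sets $F_\theta$. They are pairwise disjoint and avoid $\delta^-(X)$, and each contains a directed $s$-$t$ path.

Since $0\le z\le\eta-1$, both faces of an arc of $F_\theta$ have their $P$-level among $\theta,\dots,\theta+\eta$ modulo $v$. For exactly $v_i$ values of $\theta$, all these levels have colour $i$. Fix such a $\theta$ and an $s$-$t$ path in $F_\theta$. Both faces of each of its arcs have colour $i$, so the path uses no arc of $C$.

Divide the path at its vertices in $C$. Each piece lies in a single region. Its first arc borders a face of colour $i$ that lies in this region and is incident with a vertex of $C$. Hence the region has colour $i$, and all arcs of the path have capacity $1$ in $c_i$. We have thus found $v_i$ arc-disjoint paths for $c_i$ that avoid $\delta^-(X)$. $\square$

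**Theorem 4.4.** *There is a deterministic algorithm that, given $0<\varepsilon\le1$ and an instance of $\mathrm{PIMC}_1$ on a planar digraph, finds feasible capacities $\tilde c$ with $\|c-\tilde c\|_1\le(1+\varepsilon)\mathrm{OPT}$. Its running time is $2^{O(\varepsilon^{-1}\log^3(m/\varepsilon))}$ times a polynomial in the input length.*

*Proof.* By Lemma 3.1, it suffices to find the cut. By Lemma 3.3, after dividing $\varepsilon$ by $10$, we may assume that we are in the setting of this section with $N=O(m^3/\varepsilon)$. Put

$$d_0=\lceil\log_2(N+1)\rceil,\qquad\kappa=\lceil8d_0/\varepsilon\rceil.$$

We describe the algorithm and then bound its ratio and its running time.

**The algorithm.** The procedure $\mathrm{Solve}(c,Y,\bar Y,d)$ generates two kinds of candidate cuts.

(a) For every $2\kappa$-anchored flow $\hat f$, it takes an admissible cut minimizing $\Psi_{\hat f}$. The zero flow is one of these flows.

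(b) If $d\ge1$, it considers every split $(C,c_1,c_2)$ of every $2\kappa$-anchored flow of value at least $2$. For each split it considers every set $S\subseteq V(C)$ such that

- $Y\cap V(C)\subseteq S$ and $S\cap\bar Y=\emptyset$, and
- at most $8\kappa+2$ arcs of $C$ have exactly one end in $S$.

For $i=1,2$ it computes

$$X_i=\mathrm{Solve}\big(c_i,\ Y\cup S,\ \bar Y\cup(V(C)\setminus S),\ d-1\big).$$

The candidate $X'$ agrees with $S$ on $V(C)$, and with $X_i$ on the vertices inside regions of colour $i$.

The procedure evaluates all candidates by Lemma 3.1 and returns one of least cost. The algorithm calls it with $d=d_0$.

Every candidate is admissible. In (b), the cut $X'$ agrees with $X_i$ on both ends of every arc that has positive capacity in $c_i$. Hence (2) gives

$$\operatorname{cost}_c(X')\le\operatorname{cost}_{c_1}(X_1)+\operatorname{cost}_{c_2}(X_2).\tag{6}$$

**The approximation ratio.** We prove the following statement by induction on $d$, for all $c\in\{0,1\}^E$ and all $Y,\bar Y$.

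*If $X$ is admissible, and $v$ is an integer with $0\le v\le\nu_c(X)$ and $v<2^d$, then $\mathrm{Solve}(c,Y,\bar Y,d)$ returns a cut of cost at most $(1+4/\kappa)^dW$, where $W=c(\delta^+(X))-v$.*

If $d=0$, then $v=0$. By Lemma 3.2, the zero flow in (a) yields a cut of cost at most $\Psi_0(X)=W$. Now let $d\ge1$.

First assume that $W<\kappa$, and apply Lemma 4.1 with $\eta=1$. Then $z=0$, so the $2\kappa$-anchored flow $\hat f$ is itself compatible with $X$. By (1), $\Psi_{\hat f}(X)=W$, and (a) yields a cut of cost at most $W$.

Next assume that $W\ge\kappa$, and put $\eta=\lfloor W/\kappa\rfloor$. Then $W/\eta\le2\kappa$. If $v<4\eta$, the zero flow yields a cut of cost at most

$$\Psi_0(X)=W+v\le(1+4/\kappa)W.$$

If $v\ge4\eta$, take the flow $\hat f$ of Lemma 4.1 and the split of Lemma 4.3. The flow is $2\kappa$-anchored, and at most $8\kappa+2$ arcs of $C$ have exactly one end in $X$. So step (b) considers this split with $S=X\cap V(C)$. The cut $X$ is admissible in both recursive calls, and $v_i\le v/2<2^{d-1}$. By (6) and the induction hypothesis,

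$$\begin{aligned}
\operatorname{cost}_c(X')&\le(1+4/\kappa)^{d-1}\sum_{i=1}^2\big(c_i(\delta^+(X))-v_i\big)\\
&=(1+4/\kappa)^{d-1}(W+2\eta)\\
&\le(1+4/\kappa)^dW.
\end{aligned}$$

This completes the induction.

Apply the statement to an optimal cut $X$ with $v=\nu_c(X)\le N<2^{d_0}$. Then $W=\mathrm{OPT}$, and

$$(1+4/\kappa)^{d_0}\le e^{\varepsilon/2}\le1+\varepsilon.$$

**The running time.** The graph $C$ is connected and $s\in S$. Hence $S$ is determined by the arcs of $C$ that have exactly one end in $S$, and all relevant sets $S$ can be listed in time $(N+1)^{O(\kappa)}$. The same bound holds for the anchored flows and their splits.

Each call therefore does $(N+1)^{O(\kappa)}$ work of its own and makes at most as many recursive calls. The recursion has depth $d_0$, so the total time is

$$(N+1)^{O(\kappa d_0)}=2^{O(\varepsilon^{-1}\log^3(m/\varepsilon))}.\qquad\square$$

The theorem also covers undirected planar graphs. For an undirected graph, the proof of Lemma 3.1 applies unchanged. It gives every cut the same cost as in the digraph obtained by replacing each edge by two opposite arcs.

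## 5 Strong NP-hardness in planar digraphs

We use the following result of Pan and Schild [12, Theorem 1.2]. Let $\hat G=(\hat V,\hat E)$ be a planar digraph whose terminals $\hat s$ and $t$ lie on a common face. Each arc $e$ has a nonnegative integer capacity $u(e)$ and a nonnegative integer price $w(e)$. Given positive integers $B$ and $F$, it is strongly NP-complete to decide whether some set $I\subseteq\hat E$ with $w(I)\le B$ carries an $\hat s$-$t$ flow of value at least $F$.

**Theorem 5.1.** *$\mathrm{PIMC}_1$ is strongly NP-hard in planar digraphs, even if $s$ and $t$ lie on a common face. Unless P = NP, this case has no fully polynomial approximation scheme.*

*Proof.* **The construction.** Put $Q=B+1$ and modify $\hat G$ as follows.

- Add a new source $s$ and an arc $(s,\hat s)$ of capacity $QF$.
- Replace each arc $e=(i,j)$ by two arcs $(i,x_e)$ and $(x_e,j)$, both of capacity $Qu(e)$.
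- For each $e\in\hat E$, add a vertex $y_e$ and an arc $(y_e,x_e)$ of capacity $Qu(e)+w(e)$.

We have only subdivided arcs and added pendant arcs. So the new digraph is planar and can be drawn with $s$ and $t$ on a common face. Let $Y=\{s\}\cup\{y_e:e\in\hat E\}$ and $\bar Y=\hat V$.

An admissible cut $X$ is determined by the set $I=\{e:x_e\notin X\}$, and every $I\subseteq\hat E$ occurs. For $e\in I$, the arc $(y_e,x_e)$ leaves $X$. For $e=(i,j)\notin I$, the arc $(x_e,j)$ leaves $X$ and the arc $(i,x_e)$ enters $X$. No flow uses a vertex $y_e$, because it has no entering arc.

Let $\varphi(I)$ be the maximum flow value in $(\hat V,I)$ for the capacities $u$. Then

$$c(\delta^+(X))=QF+Qu(\hat E)+w(I),\qquad\nu_c(X)=Q\min(F,\varphi(I)).$$

By Lemma 3.1,

$$\operatorname{cost}_c(X)=Qu(\hat E)+w(I)+Q\,(F-\varphi(I))^+.\tag{7}$$

We show that the given instance has a solution if and only if $\mathrm{OPT}\le Qu(\hat E)+B$.

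**The IF-direction.** Let $X$ be admissible with cost at most $Qu(\hat E)+B$. Since $Q>B$ and $\varphi(I)$ is an integer, (7) implies $\varphi(I)\ge F$ and $w(I)\le B$.

**The ONLY IF-direction.** Let $I$ satisfy $w(I)\le B$ and $\varphi(I)\ge F$. By (7), the corresponding cut has cost at most $Qu(\hat E)+B$.

All capacities are integers that are polynomially bounded in the numbers of the given instance. Hence the problem is strongly NP-hard. The costs of all cuts are integers bounded by $c(E)$, so a $(1+\varepsilon)$-approximation with $\varepsilon=1/(c(E)+1)$ yields an optimal cut. This excludes a fully polynomial scheme unless P = NP. $\square$
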